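# The Worst-Case Price of Convex Dictionaries on Unit-Norm Data Is $k^{2/3}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex dictionary learning makes atoms interpretable by requiring them to be convex combinations of data samples. We determine how much this requirement can cost. For unit-norm data and the $\ell_1$-penalized squared loss, we compare the best convex dictionary with the best dictionary of arbitrary atoms of norm at most one, both having $k$ atoms. First, we construct datasets on which every convex dictionary loses a factor $\Omega((k/\log k)^{2/3})$ when the penalty is at most $k^{-4}$. Second, we show that if atoms may draw on any samples, a factor $O(k^{2/3})$ is achievable for every distribution, dimension and penalty. With an average of $N\ge2$ samples per atom, the worst-case factor is $k^{2/3}+k^{3/4}N^{-1/4}$, up to logarithms. The lower bounds apply to every algorithm, while the upper bounds come from an offline construction.

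## 1 Introduction

Dictionary learning seeks a few atoms in terms of which the data have accurate codes of small $\ell_1$ norm. In the standard formulation, the atoms are arbitrary vectors of the unit ball (Mairal et al., 2010). Convex matrix factorization (Ding, Li & Jordan, 2010) instead builds them as averages of samples, so that each atom can be explained by examples.

Agarwal, Peng and Milenkovic (2019a) made the convex approach online by keeping a representative set of fixed size for each atom. Their analysis concerns convergence to a stationary point of the constrained problem, and their experiments show accuracy close to that of unconstrained online learning. A later version lets representative sets mix clusters (Agarwal et al., 2019b). The natural strengthening of these results would be an approximation guarantee relative to the unconstrained optimum. We determine, up to logarithms, the best such guarantee that the convexity constraint permits.

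Related bounds are known for the unpenalized loss. Some $k$ samples approximate the best rank-$k$ error within a factor $k+1$ (Deshpande et al., 2006), and signed combinations of $O(k/\varepsilon)$ samples give $1+\varepsilon$ (Boutsidis, Drineas & Magdon-Ismail, 2014; Magdon-Ismail & Boutsidis, 2015). These results depend only on the span of the atoms. The penalty creates a conflict that they do not see: single samples may form an ill-conditioned basis, while averages of many samples may be short. Both make the codes large.

The closest earlier work on this conflict concerns the Banach–Mazur distance from a symmetric convex body to the cross-polytope. The random polytopes of Gluskin (1981) were used by Szarek (1990), and then by Tikhomirov (2019), who obtained the lower bound $k^{5/9}$ up to logarithms. Giannopoulos (1995) proved the upper bound $O(k^{5/6})$. That problem involves the largest code norm. Ours involves the average code norm, together with a residual and nonnegative weights.

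We show that the exponent for dictionary learning is $2/3$. Under the assumptions in the abstract, an average of $k^{1/3}$ samples per atom attains it, while a constant average $N\ge2$ gives the exponent $3/4$. Our lower bound also yields $c(k/\log k)^{2/3}$ for the Banach–Mazur problem. We recall that preprints from 2026, by Friedland among others, improve Tikhomirov's exponent. We have not checked how far they go, and claim no priority for that corollary.

Section 2 states the problem and Section 3 describes the construction. Section 4 analyzes it and proves an obstruction for Gaussian matrices. Section 5 turns the obstruction into hard datasets, including one with $k$ disjoint convex clusters.

## 2 Notation and Problem Formulation

We write $[k]=\{1,\dots,k\}$. Coordinate vectors are $e_l$, the $j$th column of $A$ is $A[j]$, and the $j$th coordinate of $v$ is $v[j]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|A\|_0$ counts nonzero entries. We let $\|A\|_{2,1}$ be the sum of the Euclidean norms of the rows of $A$, so that $\|AB\|_{2,1}\le\|A\|_{2,1}\|B\|$. The Gram determinant of a list of vectors is $\mathrm{Gr}(\cdot)$, and equals $1$ for the empty list. The letters $c,C$ denote positive absolute constants that may change between lines.

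Let $x\in\mathbb R^m$ be a random sample with compact support, and let $\lambda>0$. The approximation error of $D\in\mathbb R^{m\times k}$ is
$$
g(D)=\mathbb E\min_{\alpha\in\mathbb R^k}\Big\{\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1\Big\}.
$$
Let $\mathcal U$ be the set of dictionaries whose columns have norm at most one. Let $\mathcal D_N$ be the set of dictionaries in which $D[j]$ is a convex combination of $N_j$ support points, with $\sum_jN_j\le kN$. Thus $N$ bounds the *average* size of a representative set, and $N=\infty$ is allowed. The *price of convexity* is
$$
\rho(k,N)=\sup\frac{\inf_{D\in\mathcal D_N}g(D)}{\inf_{U\in\mathcal U}g(U)},
$$
where the supremum is over $m$, $\lambda>0$ and distributions on the unit sphere of $\mathbb R^m$.

We write $\sigma^2$ for the least mean squared distance from $x$ to a subspace of dimension at most $k$. We repeatedly use the following *averaging principle*: if $F,G\ge0$ are integrable and $\mathbb EG>0$, then some outcome has $G>0$ and $F/G\le\mathbb EF/\mathbb EG$.

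## 3 Constructing a Convex Dictionary

The construction uses $k-s$ single samples and $s$ averages. Choosing most of a basis among given points and completing it separately follows Bourgain and Szarek (1988).

We first pass to matrices. The matrix $\mathbb E[xx^T]$ lies in the convex hull of the compact set of matrices $yy^T$ with $y$ in the support. It therefore equals $\sum_{l=1}^n\pi_lx_lx_l^T$ for some support points $x_l$ and positive probabilities $\pi_l$. By repeating points, we may assume $n>4k$. Let $X$ have columns $\sqrt{\pi_l}\,x_l$. Then $x=XX^+x$ almost surely, and the second-moment matrix of $X^+x$ is $X^+X\preceq I$.

For $q\in\mathbb R^n$ with nonnegative entries, put $\mathrm{wt}(q)=\sum_l\sqrt{\pi_l}\,q[l]$. A nonnegative matrix $Q\in\mathbb R^{n\times k}$ with nonzero columns and a matrix $A\in\mathbb R^{k\times n}$ define a convex dictionary and a code:
$$
D[j]=\frac{XQ[j]}{\mathrm{wt}(Q[j])},\qquad \alpha[j]=\mathrm{wt}(Q[j])\,(AX^+x)[j].
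$$
They satisfy
$$
\mathbb E\|x-D\alpha\|^2\le\|X(I-QA)\|_F^2,\qquad
\mathbb E\|\alpha\|_1\le\|A\|_{2,1}\max_j\mathrm{wt}(Q[j]). \tag{1}
$$

We select the columns of $Q$ by pivoting. The operation is that of Osinsky (2023) and Cortinovis and Kressner (2024), with an added row that records the new coefficient. A *state* is a pair $(P,Z)$, where $P$ is an orthogonal projector and $ZP=0$. To pivot on a vector $q$ with $Pq\ne0$ at *price* $\kappa>0$, put $t=Pq/\|Pq\|^2$ and
$$
P'=P(I-qt^T),\qquad Z'=\begin{bmatrix}Z(I-qt^T)\\ \sqrt\kappa\,t^T\end{bmatrix}.
$$
Here $P'$ is $P$ minus the orthogonal projector onto $t$. Hence $(P',Z')$ is a state, and the rank has dropped by one. Since $Zt=0$,
$$
\|Z'\|_F^2=\|Z\|_F^2+\frac{\|Zq\|^2+\kappa}{\|Pq\|^2}. \tag{2}
$$

Suppose that pivots on the columns of $Q$ lead from $(P_0,Z_0)$ to $(P,Z)$, and let $\Pi$ be the diagonal matrix of their prices. Then there is a matrix $A$ with
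$$
P=P_0(I-QA),\qquad Z=\begin{bmatrix}Z_0(I-QA)\\ \Pi^{1/2}A\end{bmatrix}. \tag{3}
$$
This follows by induction. At each pivot, replace $A$ by $A(I-qt^T)$ and append the row $t^T$, which multiplies $I-QA$ on the right by $I-qt^T$.

**Algorithm 1** Two-stage convex dictionary

1. **Inputs:** $X$, $\pi$, and integers $1\le s\le k$.
2. Let $P_0$ project onto $k$ leading right singular vectors of $X$. Set $Z_0=X(I-P_0)/\sigma$, or $Z_0=0$ if $\sigma=0$.
3. Repeat $k-s$ times: pivot at price $1$ on a vector $e_l/\sqrt{\pi_l}$ that minimizes the increase in (2).
4. Let $(P,Z)$ be the resulting state and $Q_1,A_1$ the matrices in (3). Write $P=OO^T$, where $O$ has $s$ orthonormal columns.
5. Use Proposition 4 to select and scale at most $4s$ samples, encoded by a matrix $S$.
6. Use Lemma 5 to find nonnegative weights $\widehat Q$ on these samples.
7. **Return:** the dictionary defined by $Q=[Q_1,\ S\widehat Q]$.

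The inputs to Steps 5 and 6 are specified in the proof of Theorem 2.

## 4 Approximation Analysis

The definition of $\rho(k,N)$ contains two modeling assumptions.

### Assumptions

**(A.1) The data have unit norm.** This puts the two classes of dictionaries on the same scale. It gives $\mathcal D_N\subseteq\mathcal U$, and hence $\rho\ge1$.

**(A.2) An atom may use any samples.** Confining each atom to its own cluster preserves the lower bounds. Section 5.2 shows that it can destroy the upper bounds.

### 4.1 Main Results

**Theorem 1.** *Under (A.1) and (A.2), for all $k\ge4$ and $2\le N\le\infty$,*
$$
c\left[\Big(\frac{k}{\log k}\Big)^{2/3}+\frac{k^{3/4}}{(N\log k)^{1/4}}\right]\le\rho(k,N)\le C\left[k^{2/3}+\frac{k^{3/4}}{N^{1/4}}\right].
$$
*For large $k$, one dataset of at most $k^3$ points in $\mathbb R^k$ gives the lower bound for all $N$ and all $0<\lambda\le k^{-4}$.*

The two inequalities follow from the next two theorems.

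**Theorem 2.** *Let $x$ have compact support and let $1\le s\le k$. There is a dictionary $D$ consisting of $k-s$ support points and $s$ convex combinations of at most $4s$ support points, and a code $\alpha$ linear in $x$, such that*
$$
\mathbb E\|x-D\alpha\|^2\le C\,\frac ks\,\sigma^2,\qquad \mathbb E\|\alpha\|_1\le C\Big(\frac k{\sqrt s}+s\Big).
$$

**Theorem 3.** *Let $n=k^3$ and let $\Gamma\in\mathbb R^{k\times n}$ have independent standard Gaussian entries. Let $\mathcal W$ be the set of $n\times k$ matrices whose columns have $\ell_1$ norm at most one. With probability $1-o(1)$ as $k\to\infty$, every $W\in\mathcal W$ with $\Gamma W$ invertible satisfies*
$$
\|(\Gamma W)^{-1}\|_{2,1}\ge c\max\left\{\Big(\frac k{\log k}\Big)^{2/3},\ \frac{k}{(\|W\|_0\log k)^{1/4}}\right\}.
$$

For Theorem 2, Lemma 5 shows that the last $s$ atoms can have nonnegative weights at only a constant loss. For Theorem 3, Lemma 6 controls Gram determinants for all sparse rational weight matrices. Lemma 7 shows that a certain potential is small for a good dictionary and large for a sparse one. Lemma 8 lets us repeatedly sparsify a good dictionary while controlling that potential.

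### 4.2 The Upper Bound

We use the following case of the dual-set sparsification lemma.

**Proposition 4** (Boutsidis et al., 2014, Lemma 3.6). *Let $n>4s$, let $v_1,\dots,v_n\in\mathbb R^s$ satisfy $\sum_lv_lv_l^T=I$, and let $b_1,\dots,b_n\ge0$. There are weights $\omega_l\ge0$, at most $4s$ of them nonzero, with $\sum_l\omega_lv_lv_l^T\succeq I/4$ and $\sum_l\omega_lb_l\le\sum_lb_l$.*

**Lemma 5.** *Let $Y\in\mathbb R^{s\times4s}$ satisfy $YY^T\succeq I/4$, and let $B$ have $4s$ columns and $\|B\|_F\le1$. There is a nonnegative $\widehat Q\in\mathbb R^{4s\times s}$, with columns of norm at most $6$, such that $Y\widehat Q$ is invertible and*
$$
\|B\widehat Q(Y\widehat Q)^{-1}\|_F\le C,\qquad \|(Y\widehat Q)^{-1}\|_{2,1}\le Cs.
$$

*Proof.* Within this proof, let $P_0$ project onto the row space of $Y$, and let $Z_0=B(I-P_0)$. We make $s$ pivots. When the current rank is $r$, the price is $\kappa_r=s^{-1}(r/s)^{3/4}$.

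For the first pivot, take a unit vector $f$ in the row space whose positive part satisfies $\|f_+\|^2\ge1/2$. Put $q_1=\mathbf 1/\sqrt{4s}+4f_+$. Then $\|q_1\|\le5$ and $\|P_0q_1\|\ge\langle q_1,f\rangle\ge1$. By (2), the new state has $\|Z\|_F^2\le27$.

Now consider a state $(P,Z)$ of rank $1\le r<s$. Let $u=P\eta$ with $\eta$ standard Gaussian, let $\tau=(12s/r)^{1/4}$, and define
$$
w[l]=\operatorname{sign}(u[l])\,(|u[l]|-\tau)_+,\qquad q=\frac{u-w}{\tau\sqrt{4s}}.
$$
Thus $\|q\|_\infty\le1/\sqrt{4s}$. Each $u[l]$ has variance at most one, so
$$
\mathbb P(|u[l]|>\tau)\le3/\tau^4=r/(4s)=:\delta.
$$
For a fixed vector $v$, the function $\eta\mapsto\langle v,w\rangle$ is odd and Lipschitz. Its squared gradient norm is at most $\sum_lv[l]^2\mathbf 1\{|u[l]|>\tau\}$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, therefore gives $\mathbb E[ww^T]\preceq\delta I$. Since $Zu=0$ and $\delta\le1/4$,
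$$
\mathbb E\|Z(u-w)\|^2\le\delta\|Z\|_F^2,\qquad
\mathbb E\|P(u-w)\|^2\ge(\sqrt r-\sqrt{\delta r})^2\ge r/4.
$$
By the averaging principle, for some outcome the increase in (2) is at most
$$
\frac4r\big(\delta\|Z\|_F^2+4s\tau^2\kappa_r\big)\le\frac{\|Z\|_F^2}{s}+\frac{56}{s}\Big(\frac sr\Big)^{3/4}.
$$
We pivot on that outcome. As $\sum_{r\le s}(s/r)^{3/4}\le4s$, the final state has $P=0$ and $\|Z\|_F^2\le e(27+224)$.

Let $Q,A$ be as in (3). From $P_0(I-QA)=0$ we get $YQA=Y$ and $B(I-QA)=Z_0(I-QA)$. Hence $\|BQA\|_F\le C$. By Cauchy–Schwarz,
$$
\|A\|_{2,1}\le\Big(\sum_r\kappa_r^{-1}\Big)^{1/2}\|Z\|_F\le Cs.
$$

Obtain $\widehat Q$ by adding $q_1$ to every other column of $Q$. Its columns are nonnegative and have norm at most $6$. Obtain $\widehat A$ by subtracting all other rows of $A$ from the first. Then $\widehat Q\widehat A=QA$ and $\|\widehat A\|_{2,1}\le2\|A\|_{2,1}$. Finally, $Y\widehat Q$ has inverse $\widehat AY^+$, and $\|Y^+\|\le2$. Both estimates follow. ∎

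*Proof of Theorem 2.* Run Algorithm 1. In Step 3, at rank $r$, the increase for index $l$ is $(\|Ze_l\|^2+\pi_l)/\|Pe_l\|^2$. The numerators sum to $1+\|Z\|_F^2$ and the denominators sum to $r$. So $1+\|Z\|_F^2$ grows by a factor of at most $1+1/r$. Since $\|Z_0\|_F\le1$, Step 3 ends with
$$
\|Z\|_F^2\le2\,\frac{k+1}{s+1}\le\frac{2k}s=:\zeta.
$$

Apply Proposition 4 to the rows of $O$, with $b_l=\|Ze_l\|^2/\zeta+\pi_l$. Let $S\in\mathbb R^{n\times4s}$ consist of the nonzero columns $\sqrt{\omega_l}\,e_l$, padded with zero columns. Then
$$
\|ZS\|_F^2\le2\zeta,\qquad \sum_i\mathrm{wt}(S[i])^2\le2.
$$
Apply Lemma 5 with $Y=O^TS$ and $B=ZS/\sqrt{2\zeta}$, and put
$$
Q_2=S\widehat Q,\qquad A_2=(Y\widehat Q)^{-1}O^T,\qquad T=I-Q_2A_2.
$$
Then $O^TT=0$, $\|ZT\|_F\le C\sqrt\zeta$ and $\|A_2\|_{2,1}\le Cs$. The columns of $Q_2$ are nonzero because $O^TQ_2$ is invertible. Their weights are at most $6\sqrt2$ by Cauchy–Schwarz, and the columns of $Q_1$ have weight one.

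Let $Q=[Q_1,Q_2]$, and let $A$ stack $A_1T$ above $A_2$. Then $I-QA=(I-Q_1A_1)T$, so (3) gives $P_0(I-QA)=PT=0$. Using (3) again,
$$
\|X(I-QA)\|_F=\sigma\|Z_0(I-QA)\|_F\le\sigma\|ZT\|_F,\qquad
\|A_1T\|_{2,1}\le\sqrt k\,\|ZT\|_F.
$$
The theorem follows from (1). ∎

*Proof of the upper bound in Theorem 1.* For $U\in\mathcal U$ and unit-norm data,
$$
g(U)\ge\min_{t\ge0}\big\{\tfrac12(1-t)_+^2+\lambda t\big\}\ge\tfrac12\min\{\lambda,1\}.
$$
Also $g(U)\ge\sigma^2/2$. Every dictionary has $g\le1/2$, so we may assume $\lambda\le1$. Theorem 2 then gives $g(D)\le C(k/\sqrt s+s)\,g(U)$. Take
$$
s=\Big\lfloor\min\big\{k^{2/3},\ \tfrac12\sqrt{k(N-1)}\big\}\Big\rfloor\ge1.
$$
The representative sets have total size at most $k+4s^2\le kN$, and the bound follows. ∎

### 4.3 The Lower Bound

Throughout, $k$ is sufficiently large and $\gamma_1,\dots,\gamma_n$ are the columns of $\Gamma$. For $K\subseteq[k]$, let $W_{-K}$ be $W$ with the columns in $K$ deleted. For integers $M\ge k$, let $\mathcal W_M$ consist of the matrices in $\mathcal W$ with at most $M$ nonzero entries, each rational with denominator at most $k^5$. Put $H_M=66M\log k$.

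**Lemma 6.** *With probability $1-o(1)$, we have $\|\gamma_l\|^2\le2k$ for all $l$, and the following holds for all $M\ge k$, $W\in\mathcal W_M$, $K\subseteq[k]$ and $1\le i\le p=|K|$. If each of $u_1,\dots,u_i$ is a coordinate vector or a column of $W$, then*
$$
\mathrm{Gr}(\Gamma W_{-K},\Gamma u_1,\dots,\Gamma u_i)\le\Big(2p+\frac{H_M}i\Big)^i\,\mathrm{Gr}(\Gamma W_{-K}). \tag{4}
$$

*Proof.* We use the bound $\mathbb P(\chi_d^2\ge d+2\sqrt{dy}+2y)\le e^{-y}$ of Laurent and Massart (2000). Taking $d=k$ and $y=k/8$ proves the first claim.

Fix $W$, $K$ and $u_1,\dots,u_i$. If the columns of $[W_{-K},u_1,\dots,u_i]$ are dependent, the left side of (4) vanishes. Otherwise, use Gram–Schmidt to replace $u_1,\dots,u_i$ by orthonormal vectors orthogonal to $W_{-K}$, forming a matrix $V$. Since $\|u_j\|\le1$, this cannot decrease the left side.

The matrix $\Gamma V$ is standard Gaussian and independent of $\Gamma W_{-K}$. Let $P$ project onto the orthogonal complement of the columns of $\Gamma W_{-K}$. Almost surely $P$ has rank $p$, so $\|P\Gamma V\|_F^2$ has the $\chi^2_{pi}$ distribution. By the AM–GM inequality,
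$$
\frac{\mathrm{Gr}(\Gamma W_{-K},\Gamma V)}{\mathrm{Gr}(\Gamma W_{-K})}=\mathrm{Gr}(P\Gamma V)\le\big(\|P\Gamma V\|_F^2/i\big)^i.
$$
Since $d+2\sqrt{dy}+2y\le2d+3y$, inequality (4) fails with probability at most $e^{-H_M/3}=k^{-22M}$.

There are at most $(k^4\cdot3k^{10})^M\le k^{15M}$ choices of $W$, at most $k^M$ choices of $K$, and at most $k(n+k)^k\le k^{5M}$ lists $u_1,\dots,u_i$. The total failure probability is at most $\sum_{M\ge k}k^{-M}=o(1)$. ∎

Fix $\Gamma$ satisfying Lemma 6, and fix $W^0\in\mathcal W$ with $\Gamma W^0$ invertible. Let $a_j>0$ be the norm of the $j$th row of $(\Gamma W^0)^{-1}$. Put $R=\sum_ja_j$ and $a_K=\prod_{j\in K}a_j$. These numbers remain fixed as the weight matrix changes. For $\theta>0$, with the convention $0^0=1$, define
$$
F_\theta(W)=\sum_{K\subseteq[k]}\frac{(\theta|K|)^{|K|}}{a_K}\,\mathrm{Gr}(\Gamma W_{-K}),\qquad
\Phi_\theta(W)=\frac{F_\theta(W)}{\det(\Gamma W)^2}.
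$$
The potential $\Phi_\theta(W)$ is defined when $\Gamma W$ is invertible, and it increases with $\theta$.

**Lemma 7.**

1. *$\Phi_{1/(6R)}(W^0)\le2$.*
2. *If $W\in\mathcal W_M$, $\Gamma W$ is invertible, and $p$ is an integer with $\sqrt{H_M}\le p\le k$, then*
$$
\Phi_{1/(12R)}(W)\ge\Big(\frac{k^2}{36\,pR^2}\Big)^p.
$$

*Proof.* Let $\Delta=\Gamma W^0$. By Jacobi's identity, $\mathrm{Gr}(\Delta_{-K})/\det(\Delta)^2$ is the principal minor of $(\Delta^T\Delta)^{-1}$ indexed by $K$. By Hadamard's inequality it is at most $a_K^2$. Therefore
$$
\Phi_\theta(W^0)\le\sum_p(\theta p)^p\sum_{|K|=p}a_K\le\sum_p\frac{(\theta pR)^p}{p!}\le\sum_p(e\theta R)^p,
$$
which proves Part 1.

For Part 2, let $|K|=p$ and apply (4) to the $p$ deleted columns of $W$. This gives $\det(\Gamma W)^2\le(3p)^p\,\mathrm{Gr}(\Gamma W_{-K})$. Two applications of AM–GM give
$$
\sum_{|K|=p}a_K^{-1}\ge\binom kp\Big(\prod_ja_j\Big)^{-p/k}\ge\Big(\frac kp\Big)^p\Big(\frac kR\Big)^p.
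$$
Hence $\Phi_\theta(W)\ge(\theta k^2/(3pR))^p$. ∎

The next lemma applies Maurey's empirical method (Pisier, 1981) to the potential.

**Lemma 8.** *Let $W\in\mathcal W$ with $\Gamma W$ invertible, and let $\beta\ge1$ and $\mu>0$. Suppose that for all $K$, all $1\le i\le|K|$ and all $l_1,\dots,l_i$,*
$$
\mathrm{Gr}(\Gamma W_{-K},\gamma_{l_1},\dots,\gamma_{l_i})\le\beta\,(\mu|K|)^i\,\mathrm{Gr}(\Gamma W_{-K}). \tag{5}
$$
*Then for all $\theta,\nu>0$ there is $W'\in\mathcal W$ with $\Gamma W'$ invertible and*
$$
\Phi_\theta(W')\le\beta\,\Phi_{\theta+\mu/\nu}(W),\qquad \|W'\|_0\le\min\{\|W\|_0,\ k+\nu R\}.
$$
*The entries of $W'$ are rational with denominators at most $1+\nu R$.*

*Proof.* Let $\xi_j$ equal $\operatorname{sign}(W_{lj})\,e_l$ with probability $|W_{lj}|$, and zero with the remaining probability. Let $W'[j]$ be the average of $n_j=\lceil\nu a_j\rceil$ independent copies of $\xi_j$, independently for each $j$. Every outcome lies in $\mathcal W$ and has the stated sparsity and denominators.

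Since $\mathbb E\xi_j=W[j]$, every positive semidefinite quadratic form $\varphi$ satisfies
$$
\mathbb E\varphi(W'[j])\le\varphi(W[j])+\frac{\mathbb E\varphi(\xi_j)}{\nu a_j}.
$$
A Gram determinant is such a form in each vector separately. Applying the inequality one column at a time gives, for $J\subseteq[k]$,
$$
\mathbb E\,\mathrm{Gr}(\Gamma W'_{-J})\le\sum_{I\subseteq[k]\setminus J}\frac{\mathbb E\,\mathrm{Gr}\big(\Gamma W_{-(I\cup J)},(\Gamma\xi_j)_{j\in I}\big)}{\nu^{|I|}a_I}.
$$
Multiply by $(\theta|J|)^{|J|}/a_J$ and sum over $J$. Group the terms by $K=I\cup J$, write $p=|K|$, and use (5) and $|J|\le p$. We obtain
$$
\mathbb EF_\theta(W')\le\beta\sum_K\frac{\mathrm{Gr}(\Gamma W_{-K})}{a_K}\sum_{i=0}^p\binom pi(\theta p)^{p-i}\Big(\frac{\mu p}\nu\Big)^i=\beta F_{\theta+\mu/\nu}(W).
$$
On the other hand, multilinearity and independence give $\mathbb E\det(\Gamma W')=\det(\Gamma W)$. Thus $\mathbb E\det(\Gamma W')^2\ge\det(\Gamma W)^2$, and the averaging principle completes the proof. ∎

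*Proof of Theorem 3.* We bound $R$ from below, and may assume $R\le k$.

*First rounding.* Since $\|\gamma_l\|^2\le2k$, the matrix $W^0$ satisfies (5) with $\beta=1$ and $\mu=2k$. Apply Lemma 8 with $\nu=48kR$ and $\theta=1/(8R)$, so that $\theta+\mu/\nu=1/(6R)$. The denominators are at most $1+48k^3\le k^5$. With $M_0=\|W^0\|_0\in[k,k^4]$, Part 1 of Lemma 7 shows that the result satisfies
$$
W^1\in\mathcal W_{M_0},\qquad \Phi_{1/(8R)}(W^1)\le2. \tag{6}
$$

*Repeated rounding.* A sparser matrix satisfies a stronger form of (4), which in turn permits a coarser rounding. Put
$$
L=\lceil4\log_2k\rceil,\qquad h=R\sqrt{3168\,L\log k}.
$$
Let $W\in\mathcal W_M$ be the current matrix, with $M=\|W\|_0\le k^4$, and set $\mu=2+H_M/h^2$. For $1\le i\le p$,
$$
2p+H_M/i\le\mu p\,\max\{1,h/i\}^2,\qquad (h/i)^{2i}\le e^{2h/e}\le e^h.
$$
So (4) implies (5) with this $\mu$ and $\beta=e^h$. Apply Lemma 8 with $\nu=24LR\mu$. The parameter $\theta$ decreases by $1/(24LR)$, and the bound on the potential is multiplied by $e^h$. By the choice of $h$,
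$$
\nu R=48LR^2+M/2.
$$
Thus the denominators remain at most $k^5$, and the new matrix has at most $k+48LR^2+M/2$ nonzero entries.

Starting from $W^1$, perform this step $L$ times. We reach $W\in\mathcal W_M$ with
$$
M\le3k+96LR^2,\qquad \Phi_{1/(12R)}(W)\le2e^{Lh}.
$$

*The first bound.* Suppose $R\le k^{2/3}$, since otherwise this bound holds. Let $p=\lceil Lh+\sqrt{H_M}\rceil$. Then
$$
p\le C\big(R\log^2k+\sqrt{k\log k}\big)\le k.
$$
Part 2 of Lemma 7 gives $(k^2/(36pR^2))^p\le(2e)^p$. Therefore
$$
k^2\le72e\,pR^2\le CR^3\log^2k+CR^2\sqrt{k\log k}.
$$
The last term is $O(k^{11/6}\sqrt{\log k})=o(k^2)$. Hence $R\ge c(k/\log k)^{2/3}$.

*The second bound.* Let $p=\lceil\sqrt{H_{M_0}}\rceil$. If $p\le k$, then (6) and Part 2 of Lemma 7 give $R^2\ge k^2/(72p)$, as required. If $p>k$, then $k/(M_0\log k)^{1/4}=O(\sqrt k)$, and the first bound suffices. ∎

## 5 Hard Datasets

### 5.1 A Unit-Norm Dataset

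Let $\Gamma$ be as in Theorem 3, and let $\mathcal S=\{l:1\le\gamma_l[1]\le2\}$. We claim that with probability $1-o(1)$, $|\mathcal S|\ge n/8$ and
$$
\frac1n\sum_{l\in\mathcal S}|\langle v,\gamma_l\rangle|\ge\frac{\|v\|}{32}\qquad\text{for all }v\in\mathbb R^k. \tag{7}
$$
Indeed, $\mathbb P(l\in\mathcal S)>0.13$. For a unit vector $v=(v_1,v')$, the conditional mean of $|\langle v,\gamma_l\rangle|$ given $l\in\mathcal S$ is at least $\max\{|v_1|,\sqrt{2/\pi}\,\|v'\|\}\ge1/2$. So the left side of (7) has mean at least $1/16$. By symmetrization and contraction (Ledoux & Talagrand, 1991), its largest deviation from the mean over unit vectors has expectation at most $4\sqrt{k/n}$. Markov's inequality proves (7).

Fix $\Gamma$ satisfying this claim and Lemma 6. Let $\Lambda=\operatorname{diag}(1,1/k,\dots,1/k)$, and let $x$ be uniform on the points
$$
x_l=\Lambda\gamma_l/\|\Lambda\gamma_l\|,\qquad l\in\mathcal S.
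$$
These points share one dominant direction and differ in many weak ones.

*Proof of the lower bound in Theorem 1.* Since $\rho\ge1$, we may assume that $k$ is large. For $l\in\mathcal S$ we have $1\le\|\Lambda\gamma_l\|\le3$ and $\|x_l\|_1\le2+\sqrt2$. The identity dictionary therefore has $g(I)\le4\lambda$.

Let $\lambda\le k^{-4}$ and $D\in\mathcal D_N$. Then $D=\Lambda\Gamma W$ for some $W\in\mathcal W$ with $\|W\|_0\le kN$. If $g(D)>\lambda k$, we are done. Otherwise, an optimal code $\alpha$ satisfies
$$
\mathbb E\|\Lambda^{-1}x-\Gamma W\alpha\|\le k\sqrt{2\lambda k}\le\sqrt{2/k}\le1/192.
$$
By (7), $\mathbb E|\langle v,\Lambda^{-1}x\rangle|\ge\|v\|/96$. Hence $\mathbb E|\langle v,\Gamma W\alpha\rangle|\ge\|v\|/192$ for all $v$, and in particular $\Gamma W$ is invertible. Summing this inequality over the rows $v$ of its inverse gives
$$
g(D)\ge\lambda\,\mathbb E\|\alpha\|_1\ge\frac\lambda{192}\,\|(\Gamma W)^{-1}\|_{2,1}.
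$$
Theorem 3 completes the proof. ∎

Some restriction on $\lambda$ is necessary. For $\lambda\le1$, the bounds $g(U)\ge\lambda/2$ and $g(D)\le1/2$ limit the ratio to $1/\lambda$.

### 5.2 Clustered Datasets

The gap $(k/\log k)^{2/3}$ persists in the data model of Agarwal et al. (2019a). Sort the points $x_l$ by their second coordinate, and split them into $k$ consecutive groups whose sizes differ by at most one. Almost surely, the convex hulls of the groups are disjoint and have nonempty interiors.

Draw a cluster uniformly. With probability $1/2$, output a uniform member of its group, and otherwise output a uniform point of its hull. The data lie in the unit ball. Each cluster distribution dominates half of the uniform distribution on that cluster, which is the bounded-skewness condition of that paper with constant $1/2$.

Each $x_l$ now has probability at least $1/(4|\mathcal S|)$, so $g$ is at least one quarter of its value in Section 5.1. The convex hull of the data is unchanged, and $g(I)\le4\lambda$ still holds. Thus, for large $k$ and $\lambda\le k^{-4}$, every dictionary with atoms in that hull satisfies
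$$
g(D)\ge c\,(k/\log k)^{2/3}\,g(I).
$$
More iterations, larger representative sets and access to the true labels cannot remove this gap.

If each atom must lie in its own cluster, no bound in terms of $k$ holds without further assumptions. Take $k=m=4$ and the equiprobable clusters $\{e_1\}$, $\{e_2\}$, $\{(e_1+e_2)/\sqrt2\}$ and the segment $[e_3,e_4]$, the last with equal masses at its endpoints. Every feasible dictionary has rank at most three. The smallest eigenvalue of $\mathbb E[xx^T]$ is $1/8$, so $g(D)\ge1/16$, whereas $g(I)\le\sqrt2\,\lambda$.

### 5.3 Gaussian Polytopes

Let $B_1^k$ be the unit $\ell_1$ ball. The Banach–Mazur distance from a symmetric convex body $\mathcal K$ to $B_1^k$ is the least $d$ such that $\Delta B_1^k\subseteq\mathcal K\subseteq d\,\Delta B_1^k$ for some invertible $\Delta$.

**Corollary 9.** *For $n=k^3$, with probability $1-o(1)$, the Gaussian polytope $\Gamma B_1^n$ is at distance at least $c(k/\log k)^{2/3}$ from $B_1^k$.*

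*Proof.* The first inclusion gives $\Delta=\Gamma W$ with $W\in\mathcal W$. The second gives $\|\Delta^{-1}\gamma_l\|_1\le d$ for all $l$. Summing (7) over the rows of $\Delta^{-1}$ yields $d\ge\|\Delta^{-1}\|_{2,1}/32$, and Theorem 3 applies. ∎
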